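# Lossless Translation of Sums for the Real Octagon Domain Takes Exponential Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether the assignment $s\leftarrow v_1+\dots+v_n$ can be translated into three-address code that loses nothing under octagon analysis, whatever the incoming octagon. Over the reals, we show that it can, and that the smallest such code has size $2^{\Theta(n)}$. For intervals and for polyhedra, $n-1$ additions suffice.

The lower bound is unconditional. It allows temporaries, loops, exact least fixpoints, and either arbitrary statements on $\sqrt n/4$ variables or linear statements on $n/25$ variables. For linear statements, it holds even if a bounded additive error is tolerated. It also holds over the integers, for linear statements on $\sqrt n/4$ variables.

## I. Introduction

Miné's octagon domain [1] represents invariants of the form $(\pm x\pm y\le c)$. Its transfer functions are exact on a few simple statements, and [1] leaves the treatment of general expressions open to improvement. One obvious method is to cut a long expression into short statements and apply the best transfer function to each. Analyzers that work on compiled code have this done for them by the compiler.

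Cutting is known to lose precision. We ask whether a better translation could avoid the loss, and how large it would have to be.

**Example.** In Figure 1, the best transfer function for the whole sum finds $s\le0$. The three-address version finds no bound, because no octagonal constraint on $t$ holds after its first line. Adding $x_1+y_1$ and $x_2+y_2$ separately would work here, but would fail when $x_1$ is paired with $y_2$ and $x_2$ with $y_1$. We could compute the sum in both ways and test that the results are equal. With more variables, we might hope to share intermediate results, or to let a loop go through the possible orders. We will see that exponential size cannot be avoided in these ways.

```
{ x1+y1 ≤ 0; x2+y2 ≤ 0 }        { x1+y1 ≤ 0; x2+y2 ≤ 0 }
s ← x1 + x2 + y1 + y2           t ← x1 + x2
{ s ≤ 0 }                       u ← t + y1
                                s ← u + y2
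                                { no bound on s }
```
*Fig. 1. A sum and its usual translation, both analyzed with best transfer functions.*

## II. Previous Work

### A. Precision of Transfer Functions.

Best transfer functions come from Cousot and Cousot's POPL'79 article [3]. For linear statements on octagons, they can be computed by linear programming, as in Sankaranarayanan, Sipma, and Manna's VMCAI'05 article [4]. It is well known that composing best transfer functions need not give a best one. Monniaux [5] therefore treats whole blocks and loops by quantifier elimination. We will use his observation that least invariants are definable in linear arithmetic.

The closest work is Logozzo and Fähndrich's CC'08 article [6]. It studies the precision lost by analyzing bytecode instead of source code, and ways of recovering it. Miné's VMCAI'06 article [7] recovers precision by propagating expressions symbolically. Namjoshi and Pavlinovic's SAS'18 article [8] studies the effect of program transformations in general. We know of no earlier bound on the size of a translation that loses nothing.

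### B. Monotone Computations.

Bounding a sum over an octagon is a weighted matching problem (Section IV). Jerrum and Snir [9] proved that this problem needs exponential $(\min,+)$ circuits, and Hertrich and Stargalla [10] extended their bound to tropical circuits with scalar multiplication. Cavalar et al. [11] proved a $2^{n^{1/3-o(1)}}$ lower bound for monotone Boolean circuits deciding perfect matching.

These results concern acyclic circuits with specific gates. An octagon analysis solves cyclic equations, whose operators depend on the statements the translator chooses.

Our count of permutations is in the manner of [9]. Building a false computation out of many true ones is the idea behind the fusion method [12] and finite limits [13]. Here we apply it to inductive invariants.

### C. Our Contribution.

A translation is *lossless* if, from every octagon, its least inductive octagon invariant gives the same result as the best transfer function for the assignment. The translation is fixed before the octagon is known. Its *width* is the largest number of variables in one statement.

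**Theorem 1.** *Consider the assignment $s\leftarrow v_1+\dots+v_n$.*

1. *Over $\mathbb R$, it has a lossless loop-free translation of width 3, with $O(n^42^n)$ linear statements.*
2. *Over $\mathbb R$, every lossless translation of width at most $\sqrt n/4$ has size $2^{\Omega(n)}$, whatever its statements and control flow.*
3. *Every translation with linear statements and bounded additive error on the upper bound of $s$ has size $2^{\Omega(n)}$, provided its width is at most $n/25$ over $\mathbb R$, or at most $\sqrt n/4$ over $\mathbb Z$.*

Section III gives the definitions. Section IV builds the translation, and Section V proves the lower bounds. Section VI discusses their consequences and limits.

## III. Octagons and Programs

### A. Forms, Octagons.

Variables take values in $\mathbb I$, which is $\mathbb Z$ or $\mathbb R$. A *state* $\rho$ gives a value to each variable. A *literal* is a variable or its opposite. A *form* is a literal, or a sum of two literals on distinct variables. There are $2N^2$ forms over $N$ variables.

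An *octagon* is a set $\{\rho\mid f(\rho)\le b_f\text{ for all forms }f\}$, with $b_f\in\mathbb I\cup\{\pm\infty\}$. Any intersection of octagons is an octagon. An octagon $O$ is defined by its tightest bounds $\sup_O f$, where $\sup_\emptyset f=-\infty$. Over $\mathbb R$, the strong closure of [1] computes these bounds.

### B. Projection.

The following fact is standard [2].

**Lemma 1.** *Let $O$ be an octagon and $Y$ a non-empty set of variables. If $f(\rho)\le\sup_O f$ for all forms $f$ over $Y$, then some state of $O$ agrees with $\rho$ on $Y$.*

*Proof.* It suffices to show that eliminating a variable $v$ from an octagon gives an octagon. A value for $v$ exists exactly when each of its lower bounds is at most each of its upper bounds. Over $\mathbb Z$, this uses that these bounds are integers. Each resulting condition bounds a sum of at most two literals. A condition $2a\le b$ is halved, with rounding down over $\mathbb Z$. ∎

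### C. Programs and Invariants.

A *statement* is a set $X$ of variables with an arbitrary relation $R\subseteq\mathbb I^X\times\mathbb I^X$. It allows the transition $\rho\to\rho'$ when $(\rho|_X,\rho'|_X)\in R$ and $\rho'=\rho$ outside $X$. It is *linear* if $R$ is first-order definable in $(\mathbb I,+,\le,0,1)$. Linear statements include guards and assignments with rational coefficients, minima, maxima, and non-deterministic choices.

A *program* $P$ is a finite directed graph whose edges carry statements. Its nodes are *locations*, two of which are the entry and the exit. We assume that the entry has no incoming edge and that every other location has one. The *size* $|P|$ is the number of edges, and the *width* is the largest $|X|$.

An *inductive invariant from $O$* assigns an octagon to each location, contains $O$ at the entry, and is preserved by every transition. The intersection of all of them is the least one, written $A_l(O)$. It is monotone in $O$, and it equals $O$ at the entry. No choice of transfer functions or widening gives a smaller inductive invariant.

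### D. Lossless Translations.

A *translation* of $s\leftarrow v_1+\dots+v_n$ is a program over these $n+1$ distinct variables and some fresh temporaries. From every state, it must have an execution reaching the exit. Every such execution must leave the $v_i$ unchanged and store their sum in $s$.

Let $O$ be a non-empty octagon over any set $\mathcal V$ that contains $s$ and the $v_i$, and let the temporaries be unconstrained. The translation is *lossless* if the projection of $A_{\rm exit}(O)$ on $\mathcal V$ is always the least octagon containing the image of $O$ by the assignment. It has *bounded error* if, for some constant $E$ and all $O$,
$$\sup_{A_{\rm exit}(O)}s\;\le\;E+\sup_O(v_1+\dots+v_n).$$

## IV. A Lossless Translation

In this section, $\mathbb I=\mathbb R$ and $O$ is a non-empty octagon. For literals $a,b$, let $\mu(a,b)=\sup_O(a+b)$.

### A. Bounding a Sum.

The next lemma combines two classical tools: the doubling of variables [1], [14], and the duality between potentials and flows [15].

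**Lemma 2.** *For any literals $a_1,\dots,a_r$,*
$$\sup_O\sum_i a_i=\frac12\min_{\sigma\in S_r}\sum_i\mu(a_i,a_{\sigma(i)}).$$

*Proof.* The inequality $\le$ follows by summation. For the converse, we may assume that the left side is finite.

Consider the real functions $w$ on literals such that $w(b)-w(-a)\le\mu(a,b)$ for all $a,b$. Each $\rho\in O$ gives one, namely $w(a)=a(\rho)$. Each such $w$ gives a state of $O$, namely $\rho(v)=(w(v)-w(-v))/2$. So twice the left side is the maximum of $\sum_i(w(a_i)-w(-a_i))$.

The dual is a minimum-cost flow problem. It has an arc of cost $\mu(a,b)$ from $-a$ to $b$, a unit of supply at each $-a_i$, and a unit of demand at each $a_i$. An integral optimal flow splits into cycles and into paths from $-a_i$ to $a_{\sigma(i)}$, for some permutation $\sigma$. By telescoping, each cycle costs at least $0$ and each path at least $\mu(a_i,a_{\sigma(i)})$. ∎

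Thus, the best transfer function for the sum can be computed in polynomial time by the Hungarian method.

### B. The Code.

We make the analysis carry out a dynamic program in the style of Held and Karp [16]. Let $\Lambda$ be the set of non-zero $\lambda\in\{0,1,2\}^n$ with zero or two entries equal to $1$. Let $\varepsilon_{ab}=e_a+e_b$, where the $e_a$ are the unit vectors. For each $\lambda\in\Lambda$, a temporary $t_\lambda$ will hold $\frac12\sum_a\lambda_av_a$. The code has three parts.

1. For all $a\le b$, emit $t_{\varepsilon_{ab}}\leftarrow(v_a+v_b)/2$.
2. Take the other $\lambda\in\Lambda$ by increasing sum of entries. For each, list the decompositions $\lambda=\lambda'+\varepsilon_{ab}$ with $\lambda'\in\Lambda$. Emit $t_\lambda\leftarrow t_{\lambda'}+t_{\varepsilon_{ab}}$ for the first, and the guard $(t_\lambda=t_{\lambda'}+t_{\varepsilon_{ab}})$ for each of the others.
3. Emit $s\leftarrow t_{(2,\dots,2)}$.

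A decomposition always exists: remove the two entries equal to $1$ or, if there are none, an entry equal to $2$. The guards always succeed. As $|\Lambda|=O(n^22^n)$, this is a translation of width 3 and size $O(n^42^n)$.

*Proof of Theorem 1.1.* We must show that the analysis finds the best bound on each form over $\mathcal V$. A bound survives any statement that leaves its variables unchanged, which settles the forms without $s$. The code is invariant under negation of all variables. So it remains to treat $s$ and $s+z$, for a literal $z$ over $\mathcal V\setminus\{s\}$.

Part 1 gives
$$t_{\varepsilon_{ab}}\le\tfrac12\mu(v_a,v_b),\qquad t_{\varepsilon_{ab}}+z\le\tfrac12\big(\mu(v_a,z)+\mu(z,v_b)\big).$$
The statement for $\lambda=\lambda'+\varepsilon_{ab}$ adds the bound on $t_{\lambda'}$ to each of these, which gives bounds on $t_\lambda$ and $t_\lambda+z$.

Let $\sigma\in S_n$. List the pairs $(a,\sigma(a))$ cycle by cycle, going around each cycle. The partial sums of the vectors $\varepsilon_{a\sigma(a)}$ lie in $\Lambda$ and end at $(2,\dots,2)$. Hence the analysis finds
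$$s\le\tfrac12\sum_a\mu(v_a,v_{\sigma(a)}).$$
By Lemma 2, its bound on $s$ is the best one.

Any pair $(a,b)$ of $\sigma$ can be listed last. So the analysis also bounds $s+z$ by the same expression, with $\mu(v_a,v_b)$ replaced by $\mu(v_a,z)+\mu(z,v_b)$. This accounts for all permutations of the list $v_1,\dots,v_n,z$ that move its last element. Those that fix it are accounted for by adding the bounds on $s$ and on $z$. Lemma 2 concludes the proof. ∎

## V. Lower Bounds

### A. Pairing Contexts.

Let $n=2m$ with $m\ge3$, and call the *inputs* $x_1,\dots,x_m,y_1,\dots,y_m$. We write $\Sigma p$ for the sum of the entries of a vector $p$.

We need little from the program. Say that $P$ *computes the sum* if, for every non-negative $p\in\mathbb I^{2m}$, some execution starts with inputs $p$ and reaches the exit with $s=\Sigma p$.

For $\pi\in S_m$ and $c\in\mathbb I^m$, define
$$C(\pi,c)=\{x_i+y_{\pi(i)}\le c_i\text{ for all }i\},\qquad \operatorname{loss}(\pi,c)=\sup_{A_{\rm exit}(C(\pi,c))}s-\Sigma c .$$
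The best bound on the sum over $C(\pi,c)$ is $\Sigma c$, so a lossless translation has loss $0$.

**Theorem 2.** *Let $P$ compute the sum, with $N$ variables and width at most $k$. Put*
$$K=2(k+2)^2+1,\qquad \eta=2N^2|P|\,2^{K}\Big/\binom m{\lfloor m/2\rfloor}.$$

1. *If $\mathbb I=\mathbb R$, then for all but a fraction at most $\eta$ of the permutations $\pi$, some $c\ge0$ has $\operatorname{loss}(\pi,c)>0$.*
2. *If the statements are linear, over $\mathbb Z$ or $\mathbb R$, then for all but a fraction at most $\eta$ of the $\pi$, we have $\sup_{c\in\mathbb N^m}\operatorname{loss}(\pi,c)=+\infty$.*
3. *If the statements are linear, $\mathbb I=\mathbb R$, and $k+3\le m/12$, then item 2 also holds with $\eta=2N^2|P|\,2^{-m/8}$.*

The idea is to lower one bound $c_i$ at a time, which gives $m$ invariants, and to take a majority vote on each of their bounds. At the entry, the vote undoes the lowering. If the program is small, the result is still preserved along executions from a suitable input. So the $m$ invariants cannot all have noticed that the sum went down.

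### B. Corners.

A *coefficient* is a pair $h=(l,f)$ of a location and a form. For $p\in\mathbb I^{2m}$, let $B(p)$ be the octagon $\{u\le p_u\text{ for all inputs }u\}$. Let $C_\pi(p)=C(\pi,c)$ with $c_i=p_{x_i}+p_{y_{\pi(i)}}$. Define
$$G_h(p)=\sup_{A_l(B(p))}f,\qquad F^\pi_h(p)=\sup_{A_l(C_\pi(p))}f .$$
Both functions are non-decreasing in $p$, and $G_h\le F^\pi_h$ because $B(p)\subseteq C_\pi(p)$. Note that $G_h$ does not depend on $\pi$.

A *corner* is a pair $(p,\delta)$, with $\delta>0$ in $\mathbb I$, such that $p^u=p-\delta e_u$ is non-negative for every input $u$. A coefficient $h$ is *tight* for $\pi$ if there is a real $\kappa$ with
$$F^\pi_h(p^u)=G_h(p^u)+\kappa\quad\text{for all inputs }u .$$
Since $C_\pi(p^{x_i})=C_\pi(p^{y_{\pi(i)}})$, a tight coefficient satisfies
$$G_h(p^{x_i})=G_h(p^{y_{\pi(i)}})\quad\text{for all }i. \tag{1}$$
The corner is *regular* if, for every $\pi$, every coefficient that is not tight satisfies
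$$F^\pi_h(p^u)\ge G_h(p)\quad\text{for all inputs }u. \tag{2}$$

**Lemma 3.**

1. *If $\mathbb I=\mathbb R$, there is a regular corner.*
2. *If the statements are linear, there is an integer $D\ge1$ such that, for every positive multiple $\delta$ of $D$, some corner $(p,\delta)$ with $p$ integral is regular.*

*Proof.* (1) Non-decreasing functions on $\mathbb R^{2m}$ are Lebesgue measurable. Fix an enumeration of $\mathbb Q$. Color each $r\in[1,2]^{2m}$ by recording, for each $(\pi,h)$, either that $G_h(r)=F_h^\pi(r)$, or the first rational strictly between these two values.

There are countably many colors, so some color class $Z$ has positive measure. Translation is continuous in $L^1$, so $Z\cap\bigcap_u(Z+\delta e_u)$ is non-empty for small $\delta>0$. Take $p$ in this set. Then $p$ and all the $p^u$ have the same color. If it records equality for $(\pi,h)$, then $h$ is tight. If it records a rational $\theta$, then $F_h^\pi(p^u)>\theta>G_h(p)$.

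(2) We have $G_h(r)\le b$ exactly when some inductive invariant from $B(r)$ satisfies $f\le b$ at $l$. This is a first-order property of $(r,b)$: we quantify over the finitely many bounds of the invariant, with a case distinction for the infinite ones. Hence $G_h$ is definable, and so is $F^\pi_h$.

Definable sets are Boolean combinations of linear inequalities and, over $\mathbb Z$, congruences. Definable functions are affine on each part of a finite definable partition [17], [18]. So there are finitely many hyperplanes and an integer $D$ with the following property. On the points of $D\mathbb Z^{2m}$ in any open cell of the arrangement, each $G_h$ and each $F_h^\pi$ is affine, constantly $+\infty$, or constantly $-\infty$.

Choose a positive integer vector $d$ parallel to none of the hyperplanes. Let $\Omega$ be the cell containing its large multiples. Given $\delta$, take $p=\tau d$, where $\tau$ is a large multiple of $D$. Then $p$ and the $p^u$ are non-negative and lie in $\Omega\cap D\mathbb Z^{2m}$.

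Fix $(\pi,h)$. If $F^\pi_h=+\infty$ or $G_h=-\infty$ on this set, then (2) holds. Otherwise both are affine there, and $F_h^\pi-G_h\ge0$ has a gradient $a$. If $a=0$, then $h$ is tight.

If $a\ne0$, note that $\Omega\cap D\mathbb Z^{2m}$ contains arbitrarily large multiples of every rational $d'$ near $d$. Thus $a\cdot d'\ge0$ for all such $d'$, which forces $a\cdot d>0$. Then $F^\pi_h(p^u)-G_h(p)$ tends to $+\infty$ with $\tau$, and (2) holds for large $\tau$. One $\tau$ serves all of the finitely many $(\pi,h)$. ∎

### C. Sites.

A *site* is an edge from $l$ to $l'$ together with a form $f$. There are $2N^2|P|$ sites. Let $Y$ consist of the variables of the statement and those of $f$, so that $|Y|\le k+2$. The *target* of the site is $g=(l',f)$. Its *sources* are the coefficients $h=(l,f_h)$ with $f_h$ a form over $Y$. A site thus involves at most $K$ coefficients.

A corner is *$q$-local* if the following holds for every $\pi$, every site, and every transition $\rho\to\rho'$ along its edge with $\rho\in A_l(B(p))$. There is a set $J$ of at most $q-1$ sources such that, for each $r\in\{p^{x_1},\dots,p^{x_m}\}$,
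$$\big(\forall h\in J,\ f_h(\rho)\le F_h^\pi(r)\big)\ \Longrightarrow\ f(\rho')\le F_g^\pi(r). \tag{3}$$

**Lemma 4.**

1. *Every corner is $K$-local.*
2. *If the statements are linear and $\mathbb I=\mathbb R$, the corners of Lemma 3.2 can be chosen $(k+3)$-local.*

*Proof.* (1) Let $J$ contain all the sources. We prove (3) for every $r$ and every transition. By Lemma 1, its premise gives a state of $A_l(C_\pi(r))$ that agrees with $\rho$ on $Y$. This state has a successor that agrees with $\rho'$ on $Y$. The successor lies in $A_{l'}(C_\pi(r))$, which gives the conclusion.

(2) Write each statement as a finite union of *pieces*, each a system of strict and non-strict rational linear inequalities. Take a piece containing the transition. If $F_g^\pi(p)=+\infty$, the same holds at all the $p^{x_i}$, and $J=\emptyset$ works. Otherwise $F_g^\pi(p)$ is finite, since $\rho'\in A_{l'}(C_\pi(p))$.

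Consider the following system on pairs of states over $Y$: the inequalities of the piece, the equations for unchanged variables, and the finite bounds $f_h\le F_h^\pi(p)$ on the first state. Our transition is a solution. By (1), every solution has $f\le F_g^\pi(p)$ on its second state. This remains true when the strict inequalities are relaxed, because relaxing a feasible system gives the closure of its solution set.

Maximize $f$ over the relaxed system. By linear programming duality, there is an optimal dual solution supported on linearly independent rows [15]. At most $|Y|\le k+2$ of these rows are source bounds. Let $J$ be the corresponding sources. We obtain rationals $\nu_h>0$ and $\gamma$ with
$$f(\rho')\le\gamma+\sum_{h\in J}\nu_hf_h(\rho), \tag{4}$$
$$\gamma+\sum_{h\in J}\nu_hF^\pi_h(r)\le F^\pi_g(r)\quad\text{at }r=p. \tag{5}$$

The multipliers are determined by the choice of rows. So only finitely many inequalities (5) can occur, independently of $p$ and $\delta$. For each, the set of $r$ where its terms are finite and it holds is definable. Add the hyperplanes describing these sets to the arrangement of Lemma 3.2, before choosing $d$. Then (5) also holds at each $p^{x_i}$. Together with (4), this gives (3). ∎

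### D. The Majority Invariant.

Fix a corner. A set $J$ of coefficients *agrees* if there is a set $M$ of more than $m/2$ indices on which all the maps $i\mapsto G_h(p^{x_i})$, $h\in J$, are constant. A permutation $\pi$ is *$q$-good* if, at every site, every set of at most $q$ tight coefficients of that site agrees.

**Lemma 5.** *If $(p,\delta)$ is regular and $q$-local, and $\pi$ is $q$-good, then one of the contexts $C_\pi(p^{x_i})$ has loss at least $\delta$.*

*Proof.* For a tight coefficient $h$, let $\operatorname{maj}_h$ be the value that $F_h^\pi(p^{x_i})$ takes for more than half of the $i$. Away from the entry, this value exists because $h$ is the target of a site.

At the entry, $F_h^\pi=+\infty$ unless the form is some $x_j+y_{\pi(j)}$. In that case $F_h^\pi(p^{x_i})=G_h(p)$ for all $i\ne j$. So at the entry, $\operatorname{maj}_h$ exists and is at least $G_h(p)$.

Define
$$b_h=\begin{cases}\min(G_h(p),\operatorname{maj}_h)&\text{if $h$ is tight},\\ G_h(p)&\text{otherwise.}\end{cases}$$
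Let $O_l$ be the octagon with bounds $b_{(l,f)}$. Then $O_l\subseteq A_l(B(p))$, with equality at the entry.

We claim that $(O_l)$ is inductive. Take a transition $\rho\to\rho'$ along an edge from $l$ to $l'$, with $\rho\in O_l$, and a coefficient $g=(l',f)$. Since $\rho\in A_l(B(p))$, we have $f(\rho')\le G_g(p)$. This suffices unless $g$ is tight.

If $g$ is tight, take the set $J$ given by locality. The tight members of $J\cup\{g\}$ agree on some set $M$. Pick $i\in M$. Each of these members then has $F_h^\pi(p^{x_i})=\operatorname{maj}_h$, and the other members of $J$ satisfy (2). Hence
$$f_h(\rho)\le b_h\le F_h^\pi(p^{x_i})\quad\text{for all }h\in J .$$
By (3), $f(\rho')\le F^\pi_g(p^{x_i})=\operatorname{maj}_g$. This proves the claim.

Some execution starts with inputs $p$, hence in $B(p)$, and ends with $s=\Sigma p$. So $\Sigma p\le b_g$ for $g=({\rm exit},s)$. Whether or not $g$ is tight, $b_g\le F_g^\pi(p^{x_i})$ for some $i$. The bounds of $C_\pi(p^{x_i})$ add up to $\Sigma p-\delta$, so its loss is at least $\delta$. ∎

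### E. Counting Permutations.

**Lemma 6.** *Fix a corner and draw $\pi$ uniformly.*

1. *The probability that $\pi$ is not $K$-good is at most $2N^2|P|\,2^K/\binom m{\lfloor m/2\rfloor}$.*
2. *If $q=k+3\le m/12$, the probability that $\pi$ is not $q$-good is at most $2N^2|P|\,2^{-m/8}$.*

*Proof.* We use the following fact. Color two sets of size $b$. Suppose that each color occurs at most $b-d$ times in the first, where $d\le b/2$. Then a uniform bijection between them preserves colors with probability at most $1/\binom bd$. Indeed, if the colors occur $b_1,b_2,\dots$ times, at most $\prod_jb_j!$ bijections preserve them. This is at most $d!\,(b-d)!$, because $(b-d,d,0,\dots)$ majorizes $(b_j)$ and the factorial is log-convex.

By a union bound, it suffices to consider one site.

(1) Fix one of the at most $2^K$ sets $J$ of its coefficients, and suppose that $J$ does not agree. Color each input $u$ by $(G_h(p^u))_{h\in J}$. This coloring does not depend on $\pi$, and no color occurs on more than half of the $x_i$. If all members of $J$ are tight, then $\pi$ preserves colors, by (1). Apply the fact with $b=m$ and $d=\lfloor m/2\rfloor$.

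(2) The site has at most $2q^2$ coefficients. Given a sequence $h_1,\dots,h_r$ of them, let $I_0=\{1,\dots,m\}$. Let $I_j$ be a largest level set of $i\mapsto G_{h_j}(p^{x_i})$ within $I_{j-1}$, with ties broken by a fixed rule. Call the sequence *admissible* if
$$|I_{r-1}|>3m/4\ge|I_r|\qquad\text{and}\qquad|I_{j-1}|-|I_j|\ge4\ \text{ for all }j .$$

A set $J$ of at most $q$ coefficients that does not agree contains an admissible sequence. Indeed, while $|I_j|>3m/4$, some member of $J$ removes at least four indices from $I_j$. Otherwise, deleting at most $3q\le m/4$ indices would leave more than $m/2$ on which $J$ agrees.

Fix an admissible sequence, and condition on (1) holding for $h_1,\dots,h_{j-1}$. Then $\pi$ restricts to a uniform bijection from $I_{j-1}$ onto a fixed set. Put $b=|I_{j-1}|>9q$ and $d_j=\min(b-|I_j|,\lfloor b/2\rfloor)\ge4$. By the fact, (1) holds for $h_j$ with conditional probability at most $1/\binom b{d_j}$. Moreover,
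$$\binom b{d_j}\ge\binom b4\ge(b/4)^4\ge16q^4\qquad\text{and}\qquad\binom b{d_j}\ge2^{d_j},$$
so $\binom b{d_j}\ge4q^2\,2^{d_j/2}$.

We also have $\sum_jd_j\ge m/4$. Either this sum equals $m-|I_r|$, or one of its terms is $\lfloor b/2\rfloor\ge m/4$. Summing over all admissible sequences, the probability of failure at the site is at most
$$\sum_{r\ge1}(2q^2)^r(4q^2)^{-r}\,2^{-m/8}=2^{-m/8}.\qquad∎$$

### F. Proof of the Theorems.

*Proof of Theorem 2.* Item 1 follows from Lemmas 3.1, 4.1, 5, and 6.1.

For item 2, use Lemma 3.2 instead of Lemma 3.1. For every positive multiple $\delta$ of $D$, the permutations with $\sup_{c\in\mathbb N^m}\operatorname{loss}(\pi,c)\ge\delta$ form a fraction at least $1-\eta$ of $S_m$. These finite sets shrink as $\delta$ grows, so their intersection satisfies the same bound.

Item 3 is proved in the same way, with Lemmas 4.2 and 6.2. ∎

*Proof of Theorems 1.2 and 1.3.* If $n$ is odd, prefix the translation with $v_n\leftarrow0$ and regard the other $v_i$ as the inputs. So we may assume $n=2m$. Take $\mathcal V=\{v_1,\dots,v_n,s\}$, so that $N\le n+1+k|P|\le3n|P|$.

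A lossless translation must have $\eta\ge1$ in Theorem 2.1. A linear one with bounded error must have $\eta\ge1$ in Theorem 2.2, and in Theorem 2.3 when that item applies.

If $k\le\sqrt n/4$, then $K\le n/8+O(\sqrt n)$. Since $\binom m{\lfloor m/2\rfloor}\ge2^m/(m+1)$, we get $|P|\ge2^{n/8-O(\sqrt n)}$. If $k\le n/25$, then $k+3\le m/12$ for large $n$, and Theorem 2.3 gives $|P|=\Omega(2^{n/48}/n)$. ∎

## VI. Application to Program Analysis

### A. Precision and Cost.

For constant width, the calculation above gives $|P|=\Omega(2^{n/6}/n)$. Over $\mathbb R$, the smallest lossless three-address code thus has size between $\Omega(2^{n/6}/n)$ and $O(n^42^n)$.

The bounds also cover devices that amount to changing the program. Loop unrolling, ghost variables, and duplication of locations cannot remove the loss at subexponential size. Neither can the exact treatment of blocks within the stated widths. Rebuilding the whole expression, as in [6], [7], escapes the theorem, and Lemma 2 then gives the best result in polynomial time.

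**Remark 1.** Code implementing the guard $(s\le v_1+\dots+v_n)$ computes the sum in the sense of Section V, so Theorem 2 applies to it. After negating the $y_i$, the pairing contexts become potential constraints. So the lower bounds also hold for difference-bound matrices and the expression $\sum x_i-\sum y_i$.

### B. Closure-Like Algorithms.

The strong closure is a fixed circuit of minima, sums, and halvings. One might look for a similar circuit that computes the best transfer function directly. Over the real octagon $\{x_i+y_j\le w_{ij}\text{ for all }i,j\}$, the best bound on the sum is $\min_\sigma\sum_iw_{i\sigma(i)}$, by assignment duality [15].

Following Pudlák [19], a *monotone real circuit* may use any non-decreasing function of two arguments as a gate. We also allow constants and the value $+\infty$.

**Theorem 3.** *For $m\ge3$, a monotone real circuit that outputs exactly $\min_\sigma\sum_iw_{i\sigma(i)}$ for all real $w\in[0,4]^{m\times m}$ has at least $\frac18\binom m{\lfloor m/2\rfloor}$ gates.*

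*Proof.* For a node $h$ and $p\in[1,2]^{2m}$, let $G_h(p)$ be its value when $w_{ij}=p_{x_i}+p_{y_j}$. Let $F_h^\pi(p)$ be its value when the entries outside $\pi$ are raised to $4$. The proof of Lemma 3.1 gives a regular corner.

Regard a gate and its two arguments as a site with three coefficients. If the circuit is smaller than claimed, the proof of Lemma 6.1 gives a 3-good $\pi$.

We show by induction that $\operatorname{maj}_h\ge G_h(p)$ for every tight node. This is clear for inputs and constants. At a tight gate $g$, pick $i$ in a set on which the tight nodes of its site agree. Both arguments satisfy $F_h^\pi(p^{x_i})\ge G_h(p)$, by induction or by (2). Monotonicity gives $\operatorname{maj}_g=F^\pi_g(p^{x_i})\ge G_g(p)$.

So the output $g$, tight or not, has $F_g^\pi(p^{x_i})\ge G_g(p)=\Sigma p$ for some $i$. But on that input, the matching $\pi$ has weight $\Sigma p-\delta$, a contradiction. ∎

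The usual recursion on subsets uses $O(m2^m)$ gates. Thus, arbitrary monotone gates save at most a polynomial factor over the circuits of [9], [10].

### C. Discussion about $\mathbb Z$.

The linearity hypothesis of Theorem 2.2 cannot be dropped over $\mathbb Z$. List all pairs $(\pi_j,c^j)\in S_m\times\mathbb N^m$, for $j=0,1,\dots$, by non-decreasing $\Sigma c^j$. Consider the program that sets $j\leftarrow0$ and then loops. For each $(a,b)$, one statement increments $j$ if $\pi_j(a)=b$ and $x_a+y_b>c^j_a$. At any time, the program may exit with $s\leftarrow\Sigma c^j$.

This program has width 3 and size $m^2+2$. From an input $p\ge0$, it can reach the first context containing $p$, and that context has $\Sigma c^j=\Sigma p$. So it computes the sum in the sense of Section V. Yet the context numbered $j^*$, together with $0\le j\le j^*$, is inductive for the loop. All the losses with $c\in\mathbb N^m$ are therefore $0$.

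Note also that the constants $c$ in Theorem 2 depend on the program and may be large. We claim nothing for integers of a fixed word size.

## VII. Conclusion

Over the reals, a sum can be cut into three-address statements without any loss for octagons, but only at size $2^{\Theta(n)}$. The interval and polyhedron domains, which lie on either side of octagons in precision, both need only linear size. Loops, non-linear statements, and exact fixpoint solvers do not close this gap.

We have not determined the base of the exponential, which lies between $2^{1/6}$ and $2$ for width 3. We also do not know whether arbitrary real statements of width much larger than $\sqrt n$, but still $o(n)$, allow short lossless translations.
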